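# Bits and anchor points: the communication cost of collaborative likelihood-ratio estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative likelihood-ratio estimation, each node of a graph compares two densities of its own from $n$ observations of each. De la Concha, Vayatis and Kalogeratos bound the average squared error of their kernel method, GRULSIF, by a quantity of order $n^{-\zeta/(1+\zeta)}m^{-1/(1+\zeta)}$. Here $\zeta>1$ is the capacity exponent, and $m$ is an effective number of collaborators determined by the graph. Their implementation discloses some raw observations, called anchor points, and then exchanges parameters. We determine how much of these two kinds of communication is needed. Consider any graph, and any target error $\varepsilon$ between a large multiple of their bound and a small multiple of the single-node rate. If nodes disclose $k$ observations on average, then the average number of bits per node that is necessary and sufficient is of order
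$$\varepsilon^{-1}\max\{1,\ n\varepsilon,\ \min(k,n^{1/\zeta})\}^{1-\zeta},$$
apart from $O(k\log 2n)$ bits that label the disclosed points. This is a worst case over input dimensions and bounded kernels, with the norm and capacity constants fixed and not too small. The lower bound holds for the Gaussian kernel in high dimension, with unlimited interaction, even when all nodes have the same ratio. The upper bound is attained in one pass, using a server and shared randomness. In particular, when $m$ is large and no observation is disclosed, the GRULSIF rate costs $\Theta(\min\{m^\zeta n,\,mn^\zeta\}^{1/(1+\zeta)})$ bits per node.

**Keywords:** likelihood-ratio estimation, multitask learning, graph regularization, communication complexity, Nyström approximation.

## 1 Introduction

Two-sample testing, change-point detection and importance weighting can all be based on the ratio of two unknown densities. Likelihood-ratio estimation (LRE) fits this ratio directly. A common approach fits a bounded *relative* version of it by least squares in a reproducing kernel Hilbert space (RKHS) (Yamada et al., 2011).

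De la Concha et al. (2022) extend LRE to many data sources placed on a graph. The sources may have very different distributions, provided that their ratios vary smoothly along the edges. On the statistical side, that work shows that the error bound of GRULSIF decreases as more nodes collaborate. Its capacity condition is imposed at each node separately, so the relevant directions of the RKHS may differ from node to node. On the algorithmic side, it proposes a distributed implementation. Nodes send some raw observations to a server, which builds a common dictionary, and then exchange coefficient vectors in that dictionary. The statistical guarantee concerns the estimator that sees all the data. How far can the dictionary and the messages be reduced, by any method, before that guarantee is lost?

Our main contribution is an answer up to constant factors. Suppose that, on average, a node exchanges $B\ge1$ bits and discloses $k$ of its observations. Put $k_*=\max\{1,\min(k,n^{1/\zeta})\}$ and
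$$\mathcal E_{\rm com}(B,k)=\min\Big\{n^{-\frac{\zeta}{1+\zeta}},\ \ \frac1n\Big(\frac nB\Big)^{1/\zeta},\ \ \frac{k_*^{1-\zeta}}{B}\Big\}.\tag{1}$$
Theorem 1 shows that, on every graph, every protocol has worst-case error at least of order $\mathcal E_{\rm com}$. It uses the Gaussian kernel in dimension of order $\max\{B,n^{1/(1+\zeta)}\}$, and norm and capacity constants above explicit thresholds. Theorem 2 applies to every bounded continuous kernel, whenever $B\ge k\log_2(2n)$. It gives a server-based protocol whose error is at most of order $\mathcal E_{\rm com}$ plus the GRULSIF bound.

Thus the traffic *per node* needed for the GRULSIF rate grows polynomially with the number $m$ of collaborators. Disclosing observations saves at most a constant factor until each node discloses about $(n/m)^{1/(1+\zeta)}$ of them. Beyond that threshold, anchor points replace bits according to a power law.

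Bit budgets in statistical estimation have mostly been studied for identically distributed machines that report to a center (Braverman et al., 2016; Zhu and Lafferty, 2018; Szabó and van Zanten, 2020). In the nonparametric models of that line, the basis is known, and a description of $B$ bits leaves an error of order $B^{-\zeta}$. The slower decay in (1) arises because every node has its own unknown basis. For multitask and personalized learning, Wang et al. (2018), Hanzely et al. (2020) and Yu et al. (2024) count rounds or transmitted vectors. Acharya et al. (2019) obtain nearly dimension-free bit counts from random projections, for a common distribution and without a capacity condition. Protocols that transmit both bits and examples are studied for classification by Kane et al. (2019).

The closest lower bounds concern the Gap-Hamming problem (Chakrabarti and Regev, 2012; Sherstov, 2012), its direct product (Jain and Yao, 2012), and correlation estimation (Hadar et al., 2019). They account for the error $1/B$ on a single inner product, which is the last term of (1) at $k=0$. To our knowledge, the dependence on the capacity, on the node's own sample and on the disclosed points is new, as is the matching protocol on arbitrary graphs.

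***Organization of the paper.*** Section 2 states the problem and the communication model. Section 3 describes our protocol. Section 4 gives the assumptions and the two bounds, and Section 5 applies them to the GRULSIF rate. The theorems are proved in the appendices.

## 2 Preliminaries and problem statement

***General notations.*** The graph has node set $V=\{1,\dots,N\}$, symmetric nonnegative weights, and Laplacian $\mathcal L$. The kernel $K$ on $\mathcal X\subset\mathbb R^D$ has RKHS $\mathbb H$ and feature map $\varphi$. We write $\|\cdot\|$ for Hilbert norms and $|\cdot|$ for the norm of $\mathbb R^D$. The symbols $\lesssim$, $\asymp$, $O(\cdot)$ and the constants $c,C$ depend only on the parameters $\alpha,\zeta,s,R$ introduced below. Finally, $\psi(t)=\min\{t,t^{1/\zeta}\}$.

### 2.1 Problem statement

Fix $\alpha\in(0,1)$. Node $v$ holds observations $x_{v,1},\dots,x_{v,n}$ from a density $p_v$, and $x'_{v,1},\dots,x'_{v,n}$ from a density $q_v$. It must output an estimate $\hat f_v$ of
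$$r_v=q_v/p_v^\alpha\in[0,1/\alpha],\qquad p_v^\alpha=(1-\alpha)p_v+\alpha q_v .$$
With $\|\cdot\|_v$ the norm of $L^2(p_v^\alpha)$, the error is
$$\mathcal R=\frac1N\sum_{v\in V}\|\hat f_v-r_v\|_v^2 .$$
This is the quantity bounded by de la Concha et al. (2022). It equals twice their excess Pearson risk.

### 2.2 Notions of graph smoothness

For $\gamma>0$, define
$$\|\mathbf f\|_{\mathbb G}^2=\sum_{v,v'}(\mathcal L+\gamma I)_{vv'}\langle f_v,f_{v'}\rangle_{\mathbb H},\qquad \mathsf P=\gamma(\mathcal L+\gamma I)^{-1},\qquad m=\frac1{\max_v\mathsf P_{vv}} .$$
We call $m\in[1,N]$ the *effective number of collaborators*. It equals $1$ for a graph without edges. It is at least $N/2$ when the spectral gap of $\mathcal L$ is at least $\gamma N$. For $t\ge1$, let
$$\mathcal E_{\rm stat}(t)=\frac1n\min\big\{(n/t)^{1/(1+\zeta)},\ (n/t)^{1/2}\big\}.$$
Checking the cases $t\le n$ and $t>n$ shows that $\varepsilon=\mathcal E_{\rm stat}(t)$ and $\tau=tn\varepsilon$ satisfy
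$$\psi(n/\tau)=n\varepsilon.\tag{2}$$

### 2.3 Notions of communication

The parties are the nodes and a server. They know the graph, the kernel and the model parameters, and they share unlimited randomness independent of the data. Any two parties may communicate, for any finite number of rounds.

From the viewpoint of node $v$, a protocol is a conversation between $v$ and the rest of the network. The past of this conversation and the shared randomness determine who speaks next, or whether it ends. The speaker sends either one bit or one observation that it holds, *exactly* and with its label. The choice may depend on everything the speaker knows. The output $\hat f_v$ is a function of the data of $v$, its conversation and the shared randomness.

Let $k_v$ be the number of its own observations that $v$ sends. The cost $B_v$ of its conversation counts messages in both directions:

- a bit costs $1$;
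- an observation of $v$ costs $\lceil\log_2(2n)\rceil$;
- an observation of another node costs $\lceil\log_2(2nN)\rceil$.

An observation is therefore charged only for its label, whatever the dimension. A **$(B,k)$-protocol** satisfies
$$\frac1N\sum_v\mathbb EB_v\le B,\qquad \frac1N\sum_v\mathbb Ek_v\le k$$
on every instance that meets the assumptions of Section 4. When $k=0$, only bits are sent.

## 3 A one-pass protocol with anchors and sketches

The protocol has parameters $\bar m\in[1,m]$ and an integer $0\le n_0\le n/2$. We set
$$\varepsilon=\mathcal E_{\rm stat}(\bar m),\qquad \tau=\bar mn\varepsilon,\qquad M=\lceil B\rceil,\qquad n'=n-n_0 .$$

### A) Node-level least squares

For each $i$, node $v$ sets $(z_i,y_i)=(x'_{v,i},1/\alpha)$ with probability $\alpha$, and $(z_i,y_i)=(x_{v,i},0)$ otherwise. These pairs are iid, with $z_i\sim p_v^\alpha$ and $\mathbb E[y_i\mid z_i]=r_v(z_i)$. The first $n'$ pairs are used for fitting. Given a feature map $\Psi$ and a center $w_0$, the node computes
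$$w_i=\arg\min_w\sum_{j\le i}\big(y_j-\langle w,\Psi(z_j)\rangle\big)^2+\tau\|w-w_0\|^2,\qquad \hat f_v=\frac1{n'}\sum_{i=0}^{n'-1}\operatorname{clip}\langle w_i,\Psi(\cdot)\rangle,\tag{3}$$
where clipping is to $[0,1/\alpha]$.

### B) Selection of the anchor points

The node scans its other $n_0$ points. It keeps a point $z$ with probability $\|(I-\Pi)\varphi(z)\|^2$, where $\Pi$ projects onto the span of the features kept so far. Let $\Pi_v$ be the final projection. This is randomly pivoted Cholesky (Chen et al., 2022), in the rejection-sampling form of Epperly and Moreno (2023).

### C) Sketching what the anchors miss

Let $(b_j)$ be an orthonormal basis of $\mathbb H$, and let $(g_{ij})$ be shared independent standard Gaussians. Define
$$Sf=M^{-1/2}\Big(\sum_jg_{ij}\langle f,b_j\rangle\Big)_{i\le M}.$$
The series converges almost surely for each $f$, and we apply it only to functions independent of $(g_{ij})$. For fixed $f,f'$, the variable $\langle Sf,Sf'\rangle$ has mean $\langle f,f'\rangle$ and variance at most $2\|f\|^2\|f'\|^2/M$. Node $v$ uses the features
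$$\Phi_v(x)=\big(\Pi_v\varphi(x),\ S(I-\Pi_v)\varphi(x)\big)\in\mathbb F_v:=\operatorname{ran}\Pi_v\oplus\mathbb R^M .$$
Let $D_v\le k_v+M$ be the dimension of $\mathbb F_v$, and let $Q_v$ be the projection of $\mathbb H\oplus\mathbb R^M$ onto it. Gram–Schmidt on the anchors gives an orthonormal basis of $\mathbb F_v$ known to both the node and the server.

### D) Exchange with the server

The server stores vectors $\theta_1,\dots,\theta_N\in\mathbb H\oplus\mathbb R^M$, initially zero. Below, *rounding* means independent unbiased rounding of each coordinate to an adjacent multiple of the step. An integer $j$ is sent with a self-delimiting code of length $O(\log(2+|j|))$. For $v=1,\dots,N$:

1. Node $v$ sends its anchors, followed by one closing bit.
2. The server sends a rounding $\tilde\theta_v$ of $Q_v\theta_v$. The step is $(k_*^{1-\zeta}/M)^{1/2}$ on the anchor coordinates and $M^{-1/2}$ on the others.
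3. The node computes its output by (3), with $\Psi=(\Phi_v,\varphi)$ and $w_0=(\tilde\theta_v,0)$.
4. Let $\delta_v$ be the $\mathbb F_v$-component of $w_{n'}-w_0$. Let $j_v\ge0$ be the least integer with $\|\delta_v\|^2\le4^{j_v}/\bar m$. The node sends $j_v$ and a rounding $\tilde\delta_v$ of $\delta_v$ with step $2^{j_v}(\bar mD_v)^{-1/2}$.
5. Simultaneously for all $v'$, the server adds $\frac14\mathsf P_{v'v}(\bar m\tilde\delta_v-\theta_v)$ to $\theta_{v'}$.

Step 5 follows the multitask Perceptron of Cavallanti et al. (2010). Learning the center of a local regularizer is as in Denevi et al. (2019), a serial pass over sketched features is as in Acharya et al. (2019), and the rounding is as in Alistarh et al. (2017). The second component of $\Psi$ is never communicated. It lets the node repair the errors of the sketch with its own data, which produces the middle term of (1).

## 4 Lower and upper bounds

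We use the four assumptions of de la Concha et al. (2022, Sec. 4), with a normalized kernel and common capacity parameters.

**Assumption 1.** The $nN$ pairs $(x_{v,i},x'_{v,i})$ are independent, and identically distributed within each node.

**Assumption 2.** The kernel is continuous and $K(x,x)\le1$.

**Assumption 3.** The ratios belong to $\mathbb H$ and $\|\mathbf r\|_{\mathbb G}^2\le\gamma NR^2$.

**Assumption 4.** The eigenvalues of $\Sigma_v=\mathbb E_{p_v^\alpha}[\varphi\otimes\varphi]$ satisfy $\mu_{v,j}\le s^2j^{-\zeta}$, where $\zeta>1$.

In the notation of that paper, $\Lambda^2=\gamma NR^2/2$ and $\mathcal L^{-1}_{\max}=1/(\gamma m)$. Its convergence theorem also assumes a uniform bound $b$ on the hypothesis class. For fixed $b$ and confidence level, it gives an error of order
$$n^{-\frac\zeta{1+\zeta}}m^{-\frac1{1+\zeta}}.\tag{4}$$
This equals $\mathcal E_{\rm stat}(m)$ when $m\le n$, and exceeds it otherwise.

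**Theorem 1.** *Let $R\ge2$, $s\ge2^\zeta$, $n\ge1$, $B\ge1$ and $k\ge0$. Let $K(x,x')=e^{-|x-x'|^2/2}$ on the ball of radius $2$ in $\mathbb R^D$, where $D\ge110\max\{B,n^{1/(1+\zeta)}\}$. For every graph, every $\gamma>0$ and every $(B,k)$-protocol, there are Lebesgue densities $(p_v,q_v)_{v\in V}$ satisfying Assumptions 1–4 such that*
$$\mathbb P\big(\mathcal R\ge c\,\mathcal E_{\rm com}(B,k)\big)\ge\tfrac13 ,$$
*where $c>0$ depends only on $\alpha$ and $\zeta$. All nodes of this instance have the same ratio function. The conclusion holds even if that function is revealed to the server.*

**Theorem 2.** *Let $n\ge1$, $B\ge1$ and $0\le k\le B/\log_2(2n)$. For every graph, every $\gamma>0$ and every kernel satisfying Assumption 2, there is a $(B,k)$-protocol such that, under Assumptions 1–4,*
$$\mathbb E\mathcal R\lesssim\mathcal E_{\rm stat}(m)+\mathcal E_{\rm com}(B,k).$$

The proofs are in Appendices A and B. Let $B^*(\varepsilon,k)$ be the infimum of the $B\ge1$ such that, in every dimension and for every kernel satisfying Assumption 2, some $(B,k)$-protocol guarantees $\mathbb E\mathcal R\le\varepsilon$.

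**Corollary 3.** *Let $R\ge2$ and $s\ge2^\zeta$. There are constants $c_1,C_1>0$ such that, on every graph, if $C_1\mathcal E_{\rm stat}(m)\le\varepsilon\le c_1n^{-\zeta/(1+\zeta)}$, then*
$$\mathsf B(\varepsilon,k)\lesssim B^*(\varepsilon,k)\lesssim\mathsf B(\varepsilon,k)+k\log_2(2n),\qquad \mathsf B(\varepsilon,k):=\frac{\max\{n\varepsilon,k_*\}^{1-\zeta}}{\varepsilon}.$$

*Proof.* The minimum of the last two terms of (1) is at most $\varepsilon$ exactly when $B\ge\mathsf B(\varepsilon,k)$. Multiplying $\varepsilon$ by a constant changes $\mathsf B$ by a bounded factor. For large $C_1$, Theorem 2 therefore gives the upper bound. Conversely, Theorem 1 forces $\mathcal E_{\rm com}\le3\varepsilon/c$. If $c_1<c/3$, the first term of (1) is too large to meet this inequality, so one of the other two must. ∎

The hard instance gives each node $h$ private random directions, along which it needs the slope of a common function. The slopes are too small to be learned from the node's own sample. The node has too many directions to disclose them all, and the common function has too many coefficients to be downloaded accurately. The proof shows that no interactive combination of these three options succeeds.

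## 5 Consequences for distributed implementations

Put $\bar h=(n/m)^{1/(1+\zeta)}$, so that the GRULSIF rate (4) is $\bar h/n$. Take the target $\varepsilon=A\bar h/n$ for a fixed $A\ge C_1$, and suppose that $m\ge(A/c_1)^{1+\zeta}$. Corollary 3 gives the following, with constants that may also depend on $A$.

***Few anchors.*** With bits only,
$$B^*(\varepsilon,0)\asymp\min\{m^\zeta n,\ mn^\zeta\}^{1/(1+\zeta)}.$$
The same lower bound holds for all $k\le\max\{1,\bar h\}$. When $m\le n$ it equals $m\bar h$.

***More anchors.*** If $m\le n$ and $\bar h\le k\le m^{1/\zeta}\bar h$, then $\mathsf B(\varepsilon,k)\asymp m\bar h\,(\bar h/k)^{\zeta-1}$.

***Unrestricted anchors.*** Let $m\le n$. Every protocol discloses at most $B$ observations per node on average. Hence $B\gtrsim m\bar h^\zeta\max\{\bar h,B\}^{1-\zeta}$, which gives $B\gtrsim m^{1/\zeta}\bar h$. The choice $k=m^{1/\zeta}\bar h$ attains this within a factor $O(\log 2n)$.

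These limits apply to the Nyström implementation of de la Concha et al. (2022, Sec. 5), run with a fixed kernel and finite precision. Suppose that its node-level dictionaries have average size $k$ and that its global dictionary has $\hat L$ observations. Suppose also that it runs $T$ cycles with $t$-bit numbers, and that nodes have $\bar d$ neighbors on average. It is then a protocol with
$$B=O\big(k\log(2n)+\hat L(\log(2nN)+tT\bar d)\big).$$
For $m\le n$ and $k\le\bar h$, it can retain the guarantee (4) in all dimensions only if this quantity is at least of order $m\bar h$. No other rule for choosing anchors, and no other optimizer, removes this requirement on $B$.

## 6 Conclusions

We determined the number of bits needed for collaborative LRE, up to constants and the cost of labels, as a function of the accuracy and of the number of disclosed observations. The result covers every graph and all accuracies in the range of Corollary 3, which extends down to the order of the GRULSIF guarantee.

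The lower bound uses a dimension that grows with the budget. This suits a dimension-free guarantee such as (4), but leaves fixed dimensions open. The upper bound uses a server and a sequential pass, and we do not know its cost when messages must follow the edges of the graph. We also do not claim that $\mathcal E_{\rm stat}(m)$ is the best error with unlimited communication on each particular graph.

## Appendix A. The lower bound

### A.1 An inequality for rectangles

The next lemma is a small-ball form of the direct product phenomenon for Gap-Hamming. Testing one side of a rectangle against many vectors from the other side is an idea of Sherstov (2012). Expanding a power to produce a determinant is familiar from $k$-plane transform estimates (Drury, 1984).

**Lemma 4.** *Let $\ell\ge2$ be even, $d=3\ell$ and $\beta>0$. Under $\mathbb Q$, let $a_1,\dots,a_g$ be standard Gaussian in $\mathbb R^d$ and $u_1,\dots,u_g$ uniform on its unit sphere, all independent. For measurable functions $\hat t_j$ of $u=(u_1,\dots,u_g)$, let*
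$$\mathcal A=\Big\{\sum_{j\le g}\big(\langle a_j,u_j\rangle-\hat t_j(u)\big)^2\le\beta^2g\Big\}.$$
*Then, for all measurable sets $A$ and $U$,*
$$\mathbb Q(\mathcal A,\ a\in A,\ u\in U)\le(2e\beta^2)^{g/2}\,\mathbb Q(a\in A,\ u\in U)^{1-1/\ell}.$$

*Proof.* Let $F(a)=\mathbb Q(\mathcal A,\ u\in U\mid a)$. By Hölder's inequality, the left side is at most $\mathbb Q(A)^{1-1/\ell}(\mathbb EF^\ell)^{1/\ell}$.

Take independent copies $u^1,\dots,u^\ell$ of $u$. Then $\mathbb EF^\ell$ is the probability that $u^i\in U$ and $(a,u^i)\in\mathcal A$ for all $i$. Let $\Delta$ be the product over $j$ of the $\ell$-dimensional volumes spanned by $u_j^1,\dots,u_j^\ell$. Given the copies, the Gaussian vector $(\langle a_j,u_j^i\rangle)_{i,j}\in\mathbb R^{g\ell}$ has density at most $(2\pi)^{-g\ell/2}/\Delta$. It must fall in a prescribed ball of radius $\beta\sqrt{g\ell}$, whose volume is at most $(2\pi e\beta^2)^{g\ell/2}$. A second use of Hölder's inequality gives
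$$\mathbb EF^\ell\le(e\beta^2)^{g\ell/2}\,\mathbb E\frac{\mathbf 1\{u^1,\dots,u^\ell\in U\}}{\Delta}\le(e\beta^2)^{g\ell/2}\,\mathbb Q(U)^{\ell-1}(\mathbb E\Delta^{-\ell})^{1/\ell}.$$

By Gram–Schmidt and rotation invariance, $\Delta$ is a product of $g\ell$ independent factors. Each is the distance from a uniform unit vector to a subspace of dimension $i<\ell$. For $i=0$ it equals $1$. Otherwise its square has law $\mathrm{Beta}(\frac{d-i}2,\frac i2)$, so its moment of order $-\ell$ is
$$\prod_{t=1}^{\ell/2}\frac{d-2t}{d-i-2t}\le2^{\ell/2}.$$
Hence $(\mathbb E\Delta^{-\ell})^{1/\ell}\le2^{g\ell/2}$, and the claim follows. ∎

### A.2 The hard instances

Since $k_v\le B_v$ and $\mathcal E_{\rm com}$ is nonincreasing in $k$, we may assume $k\le B$. Then $k_*\le B$. Set
$$h_0=\min\{n^{1/(1+\zeta)},(n/B)^{1/\zeta}\},\qquad h=\lceil16\max\{h_0,k_*\}\rceil,\qquad \ell=2\lceil B/h\rceil,\qquad d=3\ell,$$
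$$\lambda=\frac{h^{-\zeta}}2,\qquad \sigma^2=\frac{(1-\alpha)^2}{32}\min\Big\{\frac1{hd},\frac1{n\lambda}\Big\}.$$
We have $hd+1\le6(B+h)+1\le D$. Choose mutually orthogonal subspaces $E_1,\dots,E_h$ of dimension $d$, and a unit vector $u_0$ orthogonal to all of them.

An instance is indexed by a vector $a\in E_1\oplus\dots\oplus E_h$ with $|a|^2\le2hd$, and by unit vectors $u_{v,j}\in E_j$. Note that $\sigma|a|\le(1-\alpha)/4$.

Let $\eta\in(0,1/2)$ be small. For a unit vector $u$, let $\nu_u$ be the uniform distribution on the two balls of $\mathbb R^D$ of radius $\eta$ centered at $\pm u$. Let $\rho(x)=c_\eta e^{-|x|^2/2}$, normalized so that $\int\rho\,d\nu_u=1$. The constant $c_\eta$ does not depend on $u$. Define
$$r(x)=\rho(x)\big(1+\sigma\langle a,x\rangle\big),\qquad p_v^\alpha=(1-h\lambda)\nu_{u_0}+\lambda\sum_{j=1}^h\nu_{u_{v,j}},$$
$$q_v=r\,p_v^\alpha,\qquad p_v=\frac{1-\alpha r}{1-\alpha}\,p_v^\alpha .$$
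All $2nN$ observations are independent. We call the support of $\nu_{u_{v,j}}$ *block $j$* of node $v$. The blocks of a node are disjoint. Let $p_v^0,q_v^0$ be the densities obtained for $a=0$.

**Lemma 5.** *For all sufficiently small $\eta$, uniformly in $a$ and $(u_{v,j})$, these are probability densities satisfying Assumptions 1–4. Each block has mass $\lambda$ under $p_v,q_v,p_v^0,q_v^0$. Moreover,*
$$n\big[\mathrm{KL}(p_v\|p_v^0)+\mathrm{KL}(q_v\|q_v^0)\big]\le\frac18\sum_{j}\langle a,u_{v,j}\rangle^2+1.\tag{5}$$

*Proof.* ***Densities.*** For small $\eta$, we have $|\rho-1|\le(1-\alpha)/4$ on the supports. There $|x|\le3/2$, so $|r-1|<1-\alpha$ and therefore $0<r<1/\alpha$. By symmetry, $\int r\,d\nu_u=1$ for every unit $u$. This gives the normalizations and the block masses.

***Smoothness.*** A feature map for $K$ is $\varphi(x)=e^{-|x|^2/2}(x^{\otimes i}/\sqrt{i!})_{i\ge0}$. Hence $\|r\|^2\le c_\eta^2(1+1/16)$. Since $c_\eta^2\to e$, this is at most $4$ for small $\eta$. All the ratios are equal, so $\|\mathbf r\|_{\mathbb G}^2=\gamma N\|r\|^2\le\gamma NR^2$.

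***Capacity.*** First take $\eta=0$. The atoms $\pm u_0$ contribute an operator of rank two to $\Sigma_v$. The other atoms contribute an operator with the nonzero eigenvalues of $\lambda/2$ times the kernel matrix of the points $\pm u_{v,j}$. That matrix is $e^{-1}\mathbf 1\mathbf 1^\top$ plus a block-diagonal matrix of norm $1-e^{-2}$. So the $j$-th eigenvalue of $\Sigma_v$ is at most $1$ for $j\le3$, at most $\lambda/2$ for $j\ge4$, and zero for $j>2h+2$. As $2h+2\le3h$, it is always at most $3^\zeta j^{-\zeta}$.

Now let $\eta>0$. Since $\varphi$ is $1$-Lipschitz with unit norm, each eigenvalue moves by at most $2\eta$. Moreover, the features of degree below $i$ span at most $i^D$ dimensions, and the remaining features have squared norm at most $4^i/i!$ on $\mathcal X$. So $\mu_{v,j}\le4^i/i!$ for $j>i^D$. It follows that $\mu_{v,j}\le j^{-\zeta}$ for all $j\ge j_0(D,\zeta)$, whatever $\eta$ is. Taking $2\eta\le j_0^{-\zeta}$ gives $\mu_{v,j}\le(3^\zeta+1)j^{-\zeta}\le s^2j^{-\zeta}$ for all $j$.

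***Divergence.*** Bounding KL by $\chi^2$, the bracket in (5) is at most
$$\int\sigma^2\langle a,x\rangle^2\Big(\rho+\frac{\alpha^2\rho^2}{(1-\alpha)(1-\alpha\rho)}\Big)dp_v^\alpha\le\frac4{(1-\alpha)^2}\Big(\lambda\sigma^2\sum_j\langle a,u_{v,j}\rangle^2+\eta^2\Big).$$
The choice of $\sigma$ gives (5) for small $\eta$. ∎

### A.3 Proof of Theorem 1

Draw the $u_{v,j}$ independently and uniformly on their spheres. Independently, draw $a$ from the standard Gaussian law conditioned on $|a|^2\le2hd$, an event of probability at least $1/2$. Let $\mathbb P$ be the joint law of the instance, the data and the shared randomness. We may assume that the outputs take values in $[0,1/\alpha]$. In Steps 1–3 we fix a node $v$ and write $u_j=u_{v,j}$ and $t_j=\langle a,u_j\rangle$.

***Step 1: reduction to inner products.*** By rotational symmetry about $u_j$,
$$\int r(x)\operatorname{sgn}\langle x,u_j\rangle\,d\nu_{u_j}=\kappa\sigma t_j,\qquad \kappa=\int\rho(x)|\langle x,u_j\rangle|\,d\nu_{u_j}\ge\tfrac12 .$$
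Define $\hat t_j=(\kappa\sigma)^{-1}\int\hat f_v(x)\operatorname{sgn}\langle x,u_j\rangle\,d\nu_{u_j}$. By Cauchy–Schwarz,
$$\|\hat f_v-r\|_v^2\ge\frac{\lambda\sigma^2}4\sum_{j=1}^h(\hat t_j-t_j)^2.\tag{6}$$
Let $I\subset\{1,\dots,h\}$ be the set of blocks from which $v$ discloses no observation. For a small absolute constant $\beta$, with $2e\beta^2\le1$, define
$$\mathcal G_v=\Big\{B_v\le8B,\quad |I|\ge h/2,\quad \sum_{j=1}^h(\hat t_j-t_j)^2\le\beta^2h/2\Big\}.$$

***Step 2: a node whose own data carry no signal.*** Let $\mathbb P^0$ be the law under which node $v$ samples from $p_v^0,q_v^0$, and everything else is unchanged. We realize it as follows.

An observation of $v$ is generated by drawing a mixture component, and then a point of that component using an independent seed. Given the component index and the seed, an observation in block $j$ is a function of $u_j$ alone.

At another node $v'$, the even parts of the densities $p_{v'},q_{v'}$ are $p_{v'}^0,q_{v'}^0$. To sample from either density $f$, draw $X$ from its even part. Using an independent seed, output $X$ with probability $f(X)/(f(X)+f(-X))$, and $-X$ otherwise.

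Condition on the shared randomness, the component indices, the seeds, the points $X$ and the directions of the other nodes. These variables are independent of $(a,u)$. The data of $v$ are now a function of $u$. All other data are a function of $a$, which affects only their signs. We allow the rest of the network to know $a$ itself.

Record the conversation of $v$ as a *word* with one letter per message. A letter gives the direction of the message and either the bit or the label of the observation. For an observation of another node, it also gives the sign. Give a letter of cost $t$ the weight $16^{-t}$. The total weight is $1/4$ for bits, at most $1/4$ for observations of $v$, and at most $1/16$ for other observations, whose cost is at least $2$. The sum is below $2/3$, so all words together have weight at most $3$. Consequently, at most $3\cdot16^{8B}$ words have cost at most $8B$.

Fix such a word $\omega$. It determines $I$, and we may suppose $|I|\ge h/2$. Condition also on $(u_j)_{j\notin I}$. Then $\omega$ determines the value of every transmitted observation, and hence the whole conversation. This conversation occurs exactly when each speaker, given its past, sends the prescribed message. The conditions on $v$ involve only $u_I=(u_j)_{j\in I}$, and the conditions on the other parties involve only $a$. So the event that the word is $\omega$ is a rectangle in $(a,u_I)$. On this rectangle, every $\hat t_j$ is a function of $u_I$.

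Apply Lemma 4 to the blocks in $I$, with the other components of $a$ fixed. The restriction $|a|^2\le2hd$ is absorbed into the set $A$, and its normalization costs a factor at most $2$. Averaging over the components of $a$ and $u$ outside $I$, by Jensen's inequality, gives
$$\mathbb P^0(\mathcal G_v,\ \text{word}=\omega)\le2(2e\beta^2)^{h/4}\,\mathbb P^0(\text{word}=\omega)^{1-1/\ell}.$$
Sum over $\omega$ by Hölder's inequality, and use $\ell\ge\max\{2,2B/h\}$:
$$\mathbb P^0(\mathcal G_v)\le2(2e\beta^2)^{h/4}\big(3\cdot16^{8B}\big)^{1/\ell}\le4\cdot2^{16h}(2e\beta^2)^{h/4}\le e^{-8h},$$
for a sufficiently small absolute $\beta$. The bound is uniform in the conditioning, so it also holds unconditionally.

***Step 3: restoring the node's data.*** We have $\mathbb E\sum_jt_j^2=\mathbb E|a|^2/d\le2h$. By (5), $\mathrm{KL}(\mathbb P\|\mathbb P^0)\le h/4+1\le h$. Data processing applied to the indicator of $\mathcal G_v$ gives
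$$\mathbb P(\mathcal G_v)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P^0)+\log2}{\log(1/\mathbb P^0(\mathcal G_v))}\le\frac14 .$$

***Step 4: the budgets.*** Now let $v$ be uniform on $V$. By Markov's inequality, $B_v>8B$ has probability at most $1/8$.

The number $h-|I|$ is at most $k_v$. It is also at most the number of observations of $v$ that fall in the blocks. Its mean is therefore at most $\min\{k,2nh\lambda\}$. If $k\le n^{1/\zeta}$, then $k\le h/16$. Otherwise $h\ge16n^{1/\zeta}$, and $2nh\lambda\le h/16$. In both cases, $|I|<h/2$ has probability at most $1/8$.

Together with Step 3 and (6), this shows that $\|\hat f_v-r\|_v^2\ge\beta^2\lambda\sigma^2h/8$ with probability at least $1/2$. The fraction of nodes with such an error thus has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Hence, for some fixed instance, with probability at least $1/3$,
$$\mathcal R\ge\frac{\beta^2\lambda\sigma^2h}{32}\gtrsim\min\Big\{\frac\lambda d,\frac hn\Big\}\gtrsim\min\Big\{h^{-\zeta},\frac{h^{1-\zeta}}B,\frac hn\Big\},$$
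where we used $d\le12\max\{1,B/h\}$.

Finally, $\mathcal E_{\rm com}=\min\{h_0/n,\,k_*^{1-\zeta}/B\}$ and $h/n\ge h_0/n$. If $h_0\ge k_*$, then $h\asymp h_0$, and both $h_0^{-\zeta}$ and $h_0^{1-\zeta}/B$ are at least $h_0/n$. Otherwise $h\asymp k_*$, and $k_*^{-\zeta}\ge k_*^{1-\zeta}/B$. In both cases $\mathcal R\gtrsim\mathcal E_{\rm com}$, with a constant depending only on $\alpha$ and $\zeta$. ∎

## Appendix B. The upper bound

### B.1 Lemmata for a single node

For all $t>0$,
$$\sum_j\min\{1,t\mu_{v,j}\}\le2\sum_j\log(1+t\mu_{v,j})\lesssim\psi(t).\tag{7}$$
For $t\le1$, this follows from $\operatorname{tr}\Sigma_v\le1$. For $t>1$, compare the sum with $\int_0^\infty\log(1+ts^2x^{-\zeta})\,dx=Ct^{1/\zeta}$.

**Lemma 6.** *The anchor selection satisfies $\mathbb Ek_v\lesssim n_0^{1/\zeta}$ and $\mathbb E\operatorname{tr}((I-\Pi_v)\Sigma_v)\lesssim(1+n_0)^{-(\zeta-1)/\zeta}$.*

*Proof.* After $i$ points, let $\Gamma_i=(I-\Pi)\Sigma_v(I-\Pi)$ and $t_i=\operatorname{tr}\Gamma_i\le1$. The next point has residual $\phi=(I-\Pi)\varphi(z)$. It is kept with probability $\|\phi\|^2$, and it then lowers the trace by $\langle\phi,\Gamma_i\phi\rangle/\|\phi\|^2$. Given the past, a point is therefore kept with probability $t_i$, and the expected decrease of the trace is $\operatorname{tr}\Gamma_i^2$.

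The eigenvalues of $\Gamma_i$ are at most those of $\Sigma_v$. So for every integer $J\ge1$,
$$t_i\le\sqrt{J\operatorname{tr}\Gamma_i^2}+\frac{s^2J^{1-\zeta}}{\zeta-1}.$$
If $t_i>0$, choose $J\asymp t_i^{-1/(\zeta-1)}$ so that the last term is at most $t_i/2$. This yields $\operatorname{tr}\Gamma_i^2\ge ct_i^{1+\zeta'}$, where $\zeta'=\zeta/(\zeta-1)$.

By Jensen's inequality, $\bar t_i=\mathbb Et_i$ satisfies $\bar t_{i+1}\le\bar t_i(1-c\bar t_i^{\zeta'})$. Hence $\bar t_{i+1}^{-\zeta'}\ge\bar t_i^{-\zeta'}+c$, and $\bar t_i\le(1+ci)^{-1/\zeta'}$. This is the second claim. Summing over $i<n_0$ gives the first. ∎

The next lemma is the standard analysis of online ridge regression (Azoury and Warmuth, 2001; Vovk, 2001), with the final distance to the comparator retained.

**Lemma 7.** *Fix $\tau>0$, $w_0$, $w$ and a square-integrable feature map $\Psi$. Let $\mathbf G$ be the Gram matrix of $\Psi(z_1),\dots,\Psi(z_{n'})$. Then (3) satisfies*
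$$n'\,\mathbb E\|\hat f_v-r_v\|_v^2+\tau\,\mathbb E\|w_{n'}-w\|^2\le n'\|\langle w,\Psi\rangle-r_v\|_v^2+\tau\|w_0-w\|^2+\alpha^{-2}\,\mathbb E\log\det(I+\mathbf G/\tau).$$

*Proof.* Write $\Psi_i=\Psi(z_i)$, $A_i=\tau I+\sum_{j\le i}\Psi_j\otimes\Psi_j$ and $l_i=\langle\Psi_i,A_{i-1}^{-1}\Psi_i\rangle$. The objective $J_i$ in (3) satisfies $J_i(w)=\min J_i+\langle w-w_i,A_i(w-w_i)\rangle$. Consequently,
$$\min J_i-\min J_{i-1}=\frac{(y_i-\langle w_{i-1},\Psi_i\rangle)^2}{1+l_i}.$$
Let $\hat y_i=\operatorname{clip}\langle w_{i-1},\Psi_i\rangle$. Its squared error is at most $\alpha^{-2}$, and at most the unclipped squared error. Since $l/(1+l)\le\log(1+l)$,
$$(y_i-\hat y_i)^2\le\min J_i-\min J_{i-1}+\alpha^{-2}\log(1+l_i).$$
Sum over $i$, using $\prod_i(1+l_i)=\det(I+\mathbf G/\tau)$ and $\min J_{n'}\le J_{n'}(w)-\tau\|w-w_{n'}\|^2$. Take expectations. The noise variance cancels, because $\mathbb E[y_i\mid z_i]=r_v(z_i)$ and $w_{i-1}$ is independent of $(z_i,y_i)$. Convexity of the squared norm finishes the proof. ∎

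### B.2 Proof of Theorem 2

***Choice of parameters.*** Without communication, a node can use (3) with $n'=n$, $\Psi=\varphi$, $w_0=0$ and $\tau=n^{1/(1+\zeta)}$. Assumption 3 implies $\sum_v\|r_v\|^2\le NR^2$. Lemma 7 with $w=r_v$, concavity of $\log\det$ and (7) then give $\mathbb E\mathcal R\lesssim n^{-\zeta/(1+\zeta)}$. This settles the case where the first term of (1) is the minimum.

Otherwise, put $\varepsilon=\max\{\mathcal E_{\rm stat}(m),\mathcal E_{\rm com}\}\le\mathcal E_{\rm stat}(1)$. By continuity, there is $\bar m\in[1,m]$ with $\mathcal E_{\rm stat}(\bar m)=\varepsilon$. We run the protocol of Section 3 in one of two ways.

- *Case (a): the second term of (1) is the minimum.* Take $n_0=0$. By (2), $\psi(n/B)\le(n/B)^{1/\zeta}\le n\varepsilon=\psi(n/\tau)$, so $\tau\le B\le M$. Also, $\bar m=\tau/\psi(n/\tau)\le B^2$.
- *Case (b): the third term is the minimum.* Take $n_0=\lfloor k_*^\zeta/2\rfloor\le n/2$. Here $k_*^{1-\zeta}/M\le\varepsilon$. Also, $B^{-\zeta}\le\varepsilon\le\bar m^{-1/2}$, so $\bar m\le B^{2\zeta}$.

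***Step 1: the error due to sketching and rounding.*** From now on, $\theta_v$ denotes the server's vector just before the turn of $v$. Define
$$\theta_v^*=(r_v,Sr_v),\qquad \Delta_v=\theta_v-\theta_v^*,\qquad \xi=(\xi',\xi'')=\tilde\theta_v-Q_v\theta_v,\qquad R_v^2=1+\|r_v\|^2 .$$
Consider the random function
$$e(x)=\langle Q_v\theta_v^*+\xi,\Phi_v(x)\rangle-r_v(x)=\langle\xi',\Pi_v\varphi(x)\rangle+Z\big((I-\Pi_v)\varphi(x)\big),$$
where $Z(f)=\langle Sr_v+\xi'',Sf\rangle-\langle r_v,f\rangle$. Given everything that precedes the rounding, the coordinates of $\xi$ are independent and centered, with variance at most a quarter of the squared step. The sketch is independent of the anchors. Hence, conditionally on the anchors of $v$,
$$\mathbb EZ(f)^2\le2R_v^2\|f\|^2/M,\qquad \mathbb E\langle\xi',\Pi_v\varphi(x)\rangle^2\le k_*^{1-\zeta}/M.\tag{8}$$
We claim that some $g\in\mathbb H$, depending only on $e$, satisfies
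$$\mathbb E\big[n\|e+g\|_v^2+\tau\|g\|^2\big]\lesssim R_v^2\,n\varepsilon.\tag{9}$$

In case (b), take $g=0$. By (8) and Lemma 6, $\mathbb E\|e\|_v^2\lesssim R_v^2k_*^{1-\zeta}/M\le R_v^2\varepsilon$.

In case (a), $e(x)=Z(\varphi(x))$. Let $(\phi_j)$ be an orthonormal eigenbasis in $L^2(p_v^\alpha)$ of the integral operator of $K$, including its null space. Its nonzero eigenvalues $\mu_j$ are those of $\Sigma_v$, and for these $\|\phi_j\|_{\mathbb H}^2=1/\mu_j$. By (8), $Z$ is a bounded linear map from $\mathbb H$ to square-integrable random variables. The coefficients of $e$ are therefore $e_j=Z(\int\phi_j\varphi\,dp_v^\alpha)$, and $\mathbb Ee_j^2\le2R_v^2\mu_j/M$. Take $g=-\sum_{\mu_j\ge\tau/n}e_j\phi_j$. By (7) and (2), the left side of (9) is at most
$$\frac{2R_v^2}M\sum_j\min\{n\mu_j,\tau\}\lesssim R_v^2\frac\tau M\psi(n/\tau)\le R_v^2\,n\varepsilon .$$

***Step 2: progress at one node.*** Apply Lemma 7 conditionally, with the comparator $w=(Q_v\theta_v^*+\xi,\ g)$. This is allowed because $\Psi$, $w_0$ and $w$ are independent of the $n'$ fitting pairs. We have $\langle w,\Psi\rangle-r_v=e+g$, and
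$$\|w_0-w\|^2=\|Q_v\Delta_v\|^2+\|g\|^2,\qquad \|w_{n'}-w\|^2\ge\|Q_v\Delta_v+\delta_v\|^2 .$$
The mean of $\mathbf G$ over $S$ is twice the kernel matrix of the fitting points. Use concavity of $\log\det$, first over $S$ and then over the empirical covariance operator. By (7) and (2), this gives
$$\mathbb E\log\det(I+\mathbf G/\tau)\le\sum_j\log(1+2n\mu_{v,j}/\tau)\lesssim n\varepsilon .$$
Write $\mathcal R_v=\mathbb E\|\hat f_v-r_v\|_v^2$. Insert (9), divide by $n\varepsilon=\tau/\bar m$, and use $\delta_v\in\mathbb F_v$ and $n'\ge n/2$:
$$\frac{\mathcal R_v}{2\varepsilon}+\bar m\,\mathbb E\big[2\langle\Delta_v,\delta_v\rangle+\|\delta_v\|^2\big]\le CR_v^2.\tag{10}$$

***Step 3: a potential on the graph.*** For the current state of the server, let
$$\mathcal V=\sum_{v',v''}(\mathsf P^{-1})_{v'v''}\langle\theta_{v'}-\theta_{v'}^*,\ \theta_{v''}-\theta_{v''}^*\rangle\ge0 .$$
Initially, $\mathbb E\mathcal V=2\|\mathbf r\|_{\mathbb G}^2/\gamma\le2NR^2$. The turn of $v$ changes $\mathcal V$ by
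$$\tfrac12\langle\Delta_v,\bar m\tilde\delta_v-\theta_v\rangle+\tfrac1{16}\mathsf P_{vv}\|\bar m\tilde\delta_v-\theta_v\|^2 .$$
The rounding $\tilde\delta_v$ is unbiased, with total variance at most $4^{j_v}/(4\bar m)\le\|\delta_v\|^2+1/\bar m$. Moreover, $\mathsf P_{vv}\le1/\bar m\le1$ and $-2\langle\Delta_v,\theta_v\rangle\le\|\theta_v^*\|^2-\|\theta_v\|^2$. So the expected change is at most
$$\frac{\bar m}4\mathbb E\big[2\langle\Delta_v,\delta_v\rangle+\|\delta_v\|^2\big]+\frac18+\frac14\mathbb E\|\theta_v^*\|^2-\frac18\mathbb E\|\theta_v\|^2\le CR_v^2-\frac{\mathcal R_v}{8\varepsilon}-\frac18\mathbb E\|\theta_v\|^2,$$
by (10) and $\mathbb E\|\theta_v^*\|^2=2\|r_v\|^2$. These inequalities also show, by induction on $v$, that all the second moments involved are finite. Summing over $v$ gives
$$\sum_v\Big(\frac{\mathcal R_v}\varepsilon+\mathbb E\|\theta_v\|^2\Big)\lesssim N.\tag{11}$$
In particular, $\mathbb E\mathcal R\lesssim\varepsilon$. Since $\|\delta\|^2\le2(2\langle\Delta,\delta\rangle+\|\delta\|^2)+4\|\Delta\|^2$, the bounds (10) and (11) also give $\sum_v\mathbb E\|\delta_v\|^2\lesssim N$.

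***Step 4: the budgets.*** If $k\le1$, then $n_0=0$ and nothing is disclosed. Otherwise, Lemma 6 gives $\mathbb Ek_v\lesssim k_*\le k$. The anchors and the closing bit cost $O(1+k_v\log(2n))$.

A downloaded coordinate of value $\vartheta$ costs $O(1+M\vartheta^2)$ bits, plus $O(\log(2n))$ if it is an anchor coordinate. The download therefore costs $O(M+M\|\theta_v\|^2+k_v\log(2n))$.

In units of the step, the squared coordinates of $\delta_v$ sum to at most $D_v$, so $\tilde\delta_v$ costs $O(D_v)$ bits. The exponent $j_v$ costs $O(1+\log\bar m+\|\delta_v\|^2)$ bits, and $\log\bar m\lesssim B$ in both cases.

By Step 3 and $k\log_2(2n)\le B$, we have built a $(C_0B,C_0k)$-protocol for some constant $C_0\ge1$. If $B\ge C_0$, apply the construction to $(B/C_0,k/C_0)$. This multiplies $\mathcal E_{\rm com}$ by at most $C_0^\zeta$. If $B<C_0$, then $\mathcal E_{\rm com}\ge C_0^{-\zeta}n^{-\zeta/(1+\zeta)}$, and the estimator without communication suffices. ∎
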